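# A 17/23-Approximation of the Maximum Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic polynomial-time algorithm for the maximum asymmetric traveling salesman problem with approximation guarantee $17/23>0.739$, for arbitrary nonnegative weights. This improves on the guarantees of $2/3$ by Kaplan, Lewenstein, Shafrir and Sviridenko and by Paluch, Elbassioni and van Zuylen, and of $7/10$ by Paluch. The main step is a bound that holds against all tours at once. For every fixed $\varepsilon>0$, we find a tour of weight at least $\frac34w(O)-\frac1{78.2}w(\bar O)-\varepsilon\,OPT$ for every tour $O$, where $\bar O$ is $O$ traversed backwards. The algorithm limits the cost of 2-cycles by a local search whose potential depends on a fractional tour.

**Keywords and phrases** approximation algorithm, maximum asymmetric traveling salesman problem, half-edges, local search

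## 1 Introduction

An instance of the maximum asymmetric traveling salesman problem (MAX ATSP) is a complete directed graph $G=(V,E)$ on $n$ nodes with rational weights $w(e)\ge0$. We are asked for a heaviest tour, and we denote its weight by $OPT$. The problem is APX-hard [15]. Approximation guarantees for it carry over to related problems, such as the maximal compression of a set of strings [17].

After a series of improvements, including [9, 1, 10], Kaplan, Lewenstein, Shafrir and Sviridenko [7] reached the guarantee $\frac23$. Paluch, Elbassioni and van Zuylen [14] obtained the same guarantee from a single matching computation by introducing half-edges. The best guarantee we know of is $\frac7{10}$, due to Paluch [13]. An earlier preprint of hers [11] announces $\frac34$. However, [13] lists $\frac23$ as the previous record and notes that a fully detailed version of [11] would be significantly longer, and we are not aware of such a version.

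Here we prove the guarantee $\frac{17}{23}$. This falls short of $\frac34$ by less than $0.011$, and our bound approaches $\frac34$ when the reverse of an optimal tour is light. The algorithm uses the ellipsoid method, and its running time is a polynomial of very high degree.

More is known for some special cases. For weights zero and one, the guarantee $\frac34$ was obtained by Bläser [2] and by Paluch [12]. For symmetric weights, Serdyukov [16] achieved $\frac34$, and Dudycz, Marcinkowski, Paluch and Rybicki [4] achieved $\frac45$. We use the latter result in our last step.

Our starting point goes back to [16, 9]. A perfect matching $M$ and a cycle cover $C$ can have total weight $\frac32OPT$, so splitting their union into two sets of node disjoint paths would give the guarantee $\frac34$. The obstacles are 2-cycles. As in [12], we use the half-edges of [14] to exclude the 2-cycles of $C$ that lie on an edge of $M$. As in [2, 12], we may also replace a 2-cycle by two copies of one of its edges. For general weights this can cost the difference between the weights of the two edges. We show that a fraction of the difference suffices.

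The main new idea is a way to make the remaining 2-cycles rare. Suppose that a fractional tour $x$ has values $p$ and $t$ on two opposite edges. In a decomposition of $x$ into cycle covers, their 2-cycle can have frequency $\min\{p,t\}$. We find $C$ instead by local search, using a potential that depends on $x$. Then either $C$ is as good as if the frequency were only $2pt/(1+p+t)$, or we obtain a linear inequality that separates $x$ from all tours.

This combines non-oblivious local search [8] with the round-or-cut method of Carr, Fleischer, Leung and Phillips [3]. Round-or-cut was recently combined with a different local subroutine for set packing in [18].

## 2 Covers with Half-Edges on a Matching

Until the proof of Theorem 8, we assume that $n\ge4$ is even and that the largest edge weight is $1$. In particular, $OPT\ge1$. Any set of node disjoint paths extends to a tour of at least the same weight.

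The reverse of an edge $e$ is denoted by $\bar e$, and we call $\{e,\bar e\}$ a *pair*. For $y\in\mathbb R^E$, let $w(y)=\sum_ew(e)y_e$ and $\bar w(y)=\sum_ew(\bar e)y_e$. We identify a tour with its incidence vector, and write $a^+=\max\{a,0\}$.

Let $P$ be the subtour polytope. It consists of the vectors $x\ge0$ that have value $1$ entering and value $1$ leaving each node, and value at least $1$ leaving each nonempty proper subset of $V$. Fix a rational $x\in P$, and define for each edge $e$
$$s_e=x_e+x_{\bar e},\qquad q_e=\frac{2x_ex_{\bar e}}{1+s_e},\qquad \gamma_e=\max\Big\{\frac12,\frac{x_e}{1+q_e}\Big\},$$
$$d_e=w(\bar e)-w(e),\qquad \kappa_e=\gamma_ed_e^+,\qquad g_e=\big(w(\bar e)-2w(e)\big)^+ .$$
Note that $s_e\le1$, that $q_e\le x_e$, and that $\kappa_e,g_e\le d_e^+$.

A *perfect matching* $M$ of $G$ is a set of $n/2$ node disjoint directed edges. It makes every node either a *head* or a *tail*. A pair is *matched* if one of its edges is in $M$. All other pairs, and their edges, are *ordinary*.

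We call $M$ *admissible* if the following holds. Whenever $m_1=(v_1,u_2)$ and $m_2=(v_2,u_1)$ are distinct edges of $M$, each strictly heavier than its reverse, the edges $e_i=(u_i,v_i)$ satisfy
$$w(m_1)+w(m_2)\ \ge\ w(\bar e_1)+w(\bar e_2)-\kappa_{e_1}-\kappa_{e_2}.\tag{1}$$

▶ **Definition 1.** Let $G_M$ be the undirected graph with three nodes $\mathrm{in}_v,\mathrm{out}_v,\mathrm{port}_v$ for each $v\in V$, and with the edges

- $\{\mathrm{out}_u,\mathrm{in}_v\}$ for each ordinary edge $(u,v)$, which we identify with $(u,v)$;
- $\{\mathrm{port}_v,\mathrm{in}_v\}$ and $\{\mathrm{port}_v,\mathrm{out}_v\}$ for each $v\in V$;
- $\{\mathrm{port}_u,\mathrm{port}_v\}$ for each $(u,v)\in M$.

A *cover* is a matching $C$ of $G_M$ that matches every port. It puts each pair in one of the following *states*.

(i) An ordinary pair is *empty*, *single* or *double* if $C$ contains zero, one or two of its edges, respectively.

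(ii) A matched pair on nodes $u,v$ is *empty* if its ports are matched to each other. It is *single* with edge $(u,v)$ if they are matched to $\mathrm{out}_u$ and $\mathrm{in}_v$. It is *split* if both are matched to out-nodes or both to in-nodes.

A split pair corresponds to two half-edges in the sense of [14]. Every tour is a cover in which each pair is empty or single.

We next assign a value to a cover. Let $c_e=w(e)$ if $e$ is ordinary, and let $c_e=2w(e)+g_e-w(m)$ if the pair of $e$ contains $m\in M$. The *penalty* $\lambda_e=\lambda_{\bar e}$ of a pair is

- $g_e+g_{\bar e}$ if the pair is matched;
- $\kappa_e$ if the pair is ordinary and $e$ leads from a head to a tail;
- $0$ if the pair joins two heads or two tails.

The value of a pair is $0$ if it is empty, $c_e$ if it is single with edge $e$, $c_e+c_{\bar e}-\lambda_e$ if it is double, and $\frac12(c_e+c_{\bar e}-\lambda_e)$ if it is split. Let $r(C)$ be the total value of all pairs.

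A *path coloring* of a directed multigraph colors its edges with colors 1 and 2 so that each color forms node disjoint paths. We call a multigraph *thin* if it has no loops and every node has indegree at most 2, outdegree at most 2 and total degree at most 3. The following lemma was stated by Kosaraju, Park and Stein [9] and proved by Bläser [1].

▶ **Lemma 2** ([9, 1]). *A thin directed graph without parallel edges and without 2-cycles has a path coloring, which can be found in polynomial time.*

A 2-cycle is *open* if one of its nodes has indegree 2 and the other has outdegree 2. Parallel edges and the other 2-cycles can be removed by shrinking, much as in [10, 12].

▶ **Lemma 3.** *A thin multigraph without open 2-cycles has a path coloring, which can be found in polynomial time.*

**Proof.** We use induction on the number of nodes. In each of the two cases below, we merge two nodes $u,v$ and discard the edges between them. The new node has total degree at most 2, so it is on no open 2-cycle. All other degrees are unchanged, so the induction hypothesis applies.

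Suppose there are two copies of $(u,v)$. There is no edge $(v,u)$, since it would form an open 2-cycle. Apart from the two copies, $u$ has at most one edge, which enters it, and $v$ has at most one edge, which leaves it. We color the merged graph and give the two copies different colors.

Suppose there are no parallel edges, but there is a 2-cycle on $u,v$. As it is not open, we may assume by symmetry that no edge leaves $\{u,v\}$. In a path coloring of the merged graph, the edges entering $u$ and $v$ from outside have different colors, say 1 and 2 respectively, as far as they exist. We give $(u,v)$ color 1 and $(v,u)$ color 2.

If neither case occurs, Lemma 2 applies. ◀

▶ **Lemma 4.** *Given an admissible perfect matching $M$ and a cover $C$, we can construct in polynomial time two sets of node disjoint paths in $G$ with total weight at least $w(M)+r(C)$.*

**Proof.** We build a multigraph $H$ from the ordinary edges of $C$ and the following edges for the pair of each $m\in M$.

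- If the pair is empty, we take $m$.
- If it is single with edge $e$, we take two copies of $e$ or one copy of $\bar e$, whichever is heavier. This has weight $2w(e)+g_e$.
- If it is split, we take $m$ and $\bar m$.

In each case, the weight taken is $w(m)$ plus the value of the pair.

If a matched pair is single with edge $(u,v)$, then no ordinary edge of $C$ leaves $u$ or enters $v$. If it is split, then the ordinary edges of $C$ at its two nodes all enter or all leave. Hence $H$ is thin, and the 2-cycle of a split pair is not open.

Now consider a double pair. It uses the in-node and the out-node of both its endpoints, so the matched pairs at these endpoints are empty. Its 2-cycle is therefore open exactly if it joins a head $u$ and a tail $v$. We then call it a *link* with *forward edge* $(u,v)$. We have
$$w(H)=w(M)+r(C)+\sum_{e\text{ forward}}\kappa_e .$$
The links are node disjoint, and the edges of $M$ join them into rings and maximal chains. It suffices to show that each ring or chain makes us lose at most the sum of $\kappa_e$ over its forward edges.

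*Rings.* A ring is a component of $H$. It consists of $j\ge2$ links with forward edges $e_i=(u_i,v_i)$, and of the edges $m_i=(v_i,u_{i+1})\in M$, with indices modulo $j$. Let $Z$ be the cycle formed by all $e_i$ and $m_i$.

For $j\ge3$ we have two options. The first takes $Z-m_1$ and $\{\bar e_1,\dots,\bar e_j\}$, and loses $w(m_1)$. The second takes $Z-m_2$ and $\{e_1,m_1,e_2,m_2,e_3\}\cup\{\bar e_i:4\le i\le j\}$, and loses $d_{e_1}+d_{e_2}+d_{e_3}-w(m_1)$. The better one loses at most
$$\tfrac12(d_{e_1}+d_{e_2}+d_{e_3})\le\kappa_{e_1}+\kappa_{e_2}+\kappa_{e_3}.$$

Let $j=2$. If $w(\bar m_1)\ge w(m_1)$, the paths $(\bar e_2,\bar m_1,\bar e_1)$ and $(e_2,m_2,e_1)$ lose nothing. The case $w(\bar m_2)\ge w(m_2)$ is symmetric. Otherwise we take the paths $(m_2,e_1,m_1)$ and $(m_1,e_2,m_2)$, which lose at most $\kappa_{e_1}+\kappa_{e_2}$ by (1).

*Chains.* A maximal chain runs along a path $v,u_1,v_1,\dots,u_j,v_j,u$. Here the edges $e_i=(u_i,v_i)$ are forward edges, the other edges of the path are in $M$, and neither the tail $v$ nor the head $u$ is in a link. We replace the chain by a *virtual edge* $(v,u)$. The virtual edges are node disjoint.

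A virtual edge can be expanded without loss once it is colored: the path gets its color, and the edges $\bar e_i$ get the other color.

The pair on $u,v$ is ordinary. It is not double, since it would then be a link. If $(u,v)\notin C$, the virtual edge is on no 2-cycle. If $(u,v)\in C$, we proceed as follows.

(a) If $w(u,v)\le\frac12d_{e_1}$, we delete $(u,v)$ and lose at most $\kappa_{e_1}$.

(b) Otherwise we merge $u$ and $v$ into a node $z$, discarding $(u,v)$ and the virtual edge. The node $z$ has at most one entering edge, which entered $u$, and at most one leaving edge, which left $v$.

After removing the rings and treating all chains, we have a thin multigraph without open 2-cycles. We color it by Lemma 3, and it remains to undo the merges.

If all edges at $z$ have the same color, we give this color to $(u,v)$ and the other color to the virtual edge. Nothing is lost.

Otherwise, say the edge entering $u$ has color 1 and the edge leaving $v$ has color 2. In color 1 we take the path $u,v,u_1,v_1$ and the edges $\bar e_2,\dots,\bar e_j$. In color 2 we take the path $u_1,v_1,\dots,u_j,v_j,u,v$. No edge of color 1 leaves $v_1$ and no edge of color 2 enters $u_1$, so no cycle arises. We have dropped $\bar e_1$, and we have used $e_1$ and $(u,v)$ twice. The loss is
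$$d_{e_1}-w(u,v)<\tfrac12d_{e_1}\le\kappa_{e_1}.$$
◀

## 3 Covers with Few 2-Cycles

A double pair costs its penalty, and a split pair costs half of its penalty. We aim at a cover of value
$$R=\sum_{e\in E}c_ex_e-\sum_{\text{pairs }\{e,\bar e\}}\lambda_eq_e .$$
The next lemma either finds a cover of nearly this value, or finds an affine function that is larger at $x$ than at any tour.

▶ **Lemma 5.** *Fix a rational $\varepsilon>0$. Given $x$ and $M$, we can find in polynomial time a cover $C$ and an affine function $L$ on $\mathbb R^E$ such that $L(x)=R$ and*
$$r(C)\ge L(O)-\varepsilon\,OPT\quad\text{for every tour }O.$$
*The coefficients and the constant term of $L$ have absolute value $O(n)$.*

**Proof.** Let $\mu_e=\lambda_e/(1+s_e)$. The *potential* $\varphi$ of a state of a pair is its value, except that the single state with edge $e$ has potential $\varphi(e)=c_e-\mu_ex_{\bar e}$. Let $S(C)$ be the set of edges $e$ whose pair is single with edge $e$. The total potential is
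$$\Phi(C)=r(C)-\sum_{e\in S(C)}\mu_ex_{\bar e}.$$
Since $\lambda_e-\mu_es_e=\mu_e$, ordinary and matched pairs satisfy, respectively,
$$\varphi(\text{double})=\varphi(e)+\varphi(\bar e)-\mu_e,\qquad 2\varphi(\text{split})=\varphi(e)+\varphi(\bar e)-\mu_e.\tag{2}$$

Let $k=\lceil240/\varepsilon\rceil$. We start with the cover in which all pairs are empty. As long as adding and removing at most $8k$ edges of $G_M$ gives a cover whose potential is larger by more than $\varepsilon/(6n)$, we make such a change. At most $n$ pairs are nonempty, so $\Phi\le2n$ and the search takes polynomial time. Let $C$ be the final cover, and let $O$ be any tour.

*Moves towards $O$.* The symmetric difference $C\triangle O$ in $G_M$ consists of paths and cycles. None of them has more than three consecutive non-ordinary edges.

Let $h_e=\max\{w(e),w(\bar e)\}$. In each component we number the ordinary edges consecutively. We choose the residue class modulo $k$, possibly empty, with the smallest total $h$, and call its edges *cut edges*.

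An edge set of $G$ with all indegrees and outdegrees at most 1 is the union of two sets of node disjoint paths, and so is its reverse. Its total $h$ is thus at most $4\,OPT$. Applying this to the ordinary edges of $C$ and of $O$, we see that the cut edges have total $h$ at most $8\,OPT/k$.

Deleting the cut edges from $C\triangle O$ leaves at most $3n$ nonempty connected *pieces*. Each has at most $2k-2$ ordinary edges, and hence at most $8k-5$ edges. The *move* of a piece removes from $C$ the at most two cut edges of $C$ adjacent to the piece, and exchanges the edges of $C$ in the piece for those of $O$.

The result of a move is a matching. It matches every port, because $C$ and $O$ do and no cut edge meets a port. So each move, applied on its own, increases $\Phi$ by at most $\varepsilon/(6n)$. The sum of these increases over all moves is at most $\varepsilon/2$.

*The contribution of a pair.* Consider a pair with state $\sigma$ in $C$ and state $\tau$ in $O$. If it contains no cut edge, we claim that it contributes at least
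$$\varphi(\tau)-\varphi(\sigma)-\begin{cases}\mu_e&\text{if $\sigma$ is single with edge $e$ and }\bar e\in O,\\0&\text{otherwise}\end{cases}\tag{3}$$
to this sum. This is clear if at most one move changes its state. Two moves can change it only in the following cases, in each of which we use (2).

- The pair is ordinary, $\sigma$ is single with edge $e$, and $\bar e\in O$. One move makes it empty and the other makes it double. It contributes $\varphi(\text{double})-2\varphi(e)$, which equals (3).
- The pair is matched, $\sigma$ is single with edge $e$, and $\bar e\in O$. Each of the two moves rematches one port and makes it split. It contributes $2\varphi(\text{split})-2\varphi(e)$, which equals (3).
- The pair is ordinary, $\sigma$ is double and $\tau$ is empty. It contributes $\varphi(e)+\varphi(\bar e)-2\varphi(\text{double})$, which exceeds (3) by $\mu_e\ge0$.

In all other cases, the edges of $C\triangle O$ belonging to the pair form at most one path, and so they lie in one piece.

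A pair that contains a cut edge $e$ is ordinary, and its potentials lie in $[-h_e,2h_e]$. At most four moves change its state, so it contributes at least $-12h_e$, while (3) is at most $3h_e$. The total shortfall of these pairs is thus at most $15\cdot8\,OPT/k\le\varepsilon\,OPT/2$.

Summing (3) over all pairs and using $OPT\ge1$, we get
$$\Phi(C)\ \ge\ \Phi(O)-\sum_{e\in S(C)}\mu_eO_{\bar e}-\varepsilon\,OPT.$$
This is the inequality $r(C)\ge L(O)-\varepsilon\,OPT$ for
$$L(y)=\sum_{e\in E}(c_e-\mu_ex_{\bar e})\,y_e+\sum_{e\in S(C)}\mu_e\,(x_{\bar e}-y_{\bar e}).$$
The function $L$ does not depend on $O$. At $y=x$ the second sum vanishes, and $2\mu_ex_ex_{\bar e}=\lambda_eq_e$ gives $L(x)=R$. The bound on the coefficients follows from $|c_e|\le2$, $\mu_e\le1$ and $|S(C)|\le n$. ◀

## 4 Choosing the Matching and the Fractional Tour

We first record two elementary inequalities.

▶ **Lemma 6.** *Let $p,t\ge0$ with $s=p+t\le1$. Let $q=2pt/(1+s)$ and $\gamma=\max\{\frac12,\frac p{1+q}\}$. Then*
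$$(1-t)q\gamma\le s(p-q)\qquad\text{and}\qquad(1-t)q\gamma\le\frac{2p+t}{19.55}.$$

**Proof.** We may assume $p,t>0$. Since $\gamma\le\max\{\frac12,p\}$, we have $2t\gamma\le s$. The first inequality follows, because $p-q=p(1+p-t)/(1+s)$.

For the second inequality, suppose first that $\gamma=\frac12$. Using $t\ge t(p+t)$ and $p^2+t^2\ge2pt$, we get
$$(1+s)(2p+t)=2p+2p^2+3pt+t+t^2\ \ge\ p(2+8t)\ \ge\ 19.55\,pt(1-t),$$
which is the claim. The last step holds because $19.55t^2-11.55t+2$ has negative discriminant.

Now suppose that $\gamma=p/(1+q)$. Then
$$\frac{(1-t)q\gamma}{2p+t}=\frac{2t(1-t)}{\big(\frac{1+t}p+1+2t\big)\big(2+\frac tp\big)} .$$
For fixed $t$, the right side increases with $p$. It is therefore at most its value at $p=a:=1-t$, which is $a^3(1-a)/(1+2a-a^3)$. So we need $19.55a^4-20.55a^3+2a+1\ge0$. With $\delta=a-\frac34$, this polynomial equals
$$\delta^2\,(19.55a^2+8.775a+2.165625)+0.3125\,\delta+0.0162109375 .$$
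For $a\ge0$ this is at least $2\delta^2+0.3125\,\delta+0.016$, which has negative discriminant. ◀

▶ **Lemma 7.** *Given $x\in P$, we can find in polynomial time an admissible perfect matching $M$ with*
$$w(M)+R\ \ge\ \tfrac32\,w(x)-\tfrac1{39.1}\,\bar w(x).$$

**Proof.** For a node $u$, let $A(u)$ be the sum of $q_f\kappa_f$ over all edges $f$ leaving $u$. For an edge $m=(v,u)$ with reverse $e=\bar m$, define
$$b_m=w(m)-x_ed_e+(x_e-q_e)g_e+(x_m-q_m)g_m,$$
$$\beta_m=b_m+q_e\kappa_e,\qquad\omega(m)=\beta_m-A(u).$$
Let $M$ be a perfect matching of maximum $\omega$-weight.

*Admissibility.* Since $(1+q_e)\kappa_e\ge x_ed_e$, every edge $m$ satisfies $\beta_m\ge w(m)-\kappa_e$. If $m$ is strictly heavier than $e$, then $g_m=0$ and $g_e,\kappa_e\le d_e$, and so $\beta_m\le w(m)$.

In the situation of (1), replacing $m_1,m_2$ by $\bar e_1,\bar e_2$ gives a perfect matching with the same heads. Hence
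$$w(m_1)+w(m_2)\ge\beta_{m_1}+\beta_{m_2}\ge\beta_{\bar e_1}+\beta_{\bar e_2}\ge w(\bar e_1)+w(\bar e_2)-\kappa_{e_1}-\kappa_{e_2}.$$

*Weight.* The pair of an edge $m\in M$ contributes $x_mw(m)+x_{\bar m}w(\bar m)+b_m$ to $w(M)+R$. An ordinary pair contributes its part of $w(x)$, less $q_f\kappa_f$ if it has an edge $f$ from a head to a tail. Charging this last term to the edge of $M$ that enters the head, we get
$$w(M)+R\ge w(x)+\omega(M).$$

If we ignore directions, $x/2$ has value $1$ at each node and value at least $1$ across each cut. By Edmonds' description of the perfect matching polytope [5], it is a convex combination of perfect matchings. Thus $\omega(M)\ge\frac12\sum_mx_m\omega(m)$. In this sum, the terms $x_mx_ed_e$ of opposite edges cancel. As the value entering each node is $1$, we obtain
$$\sum_mx_m\omega(m)=w(x)-\sum_{e\in E}\Lambda_e,\qquad\text{where }\ \Lambda_e=(1-x_{\bar e})q_e\kappa_e-s_e(x_e-q_e)g_e .$$

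We have $\Lambda_e=0$ unless $d_e>0$, which holds for at most one edge of each pair. For such an edge, $d_e-g_e=\min\{d_e,w(e)\}$. The two parts of Lemma 6, with $p=x_e$ and $t=x_{\bar e}$, give
$$\Lambda_e\le(1-t)q_e\gamma_e\,(d_e-g_e)\le\frac{(2p+t)\min\{d_e,w(e)\}}{19.55}\le\frac{p\,w(\bar e)+t\,w(e)}{19.55}.$$
So $\sum_e\Lambda_e\le\bar w(x)/19.55$, and the lemma follows. ◀

▶ **Theorem 8.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given an instance of MAX ATSP, finds a tour $T$ with*
$$w(T)\ \ge\ \tfrac34\,w(O)-\tfrac1{78.2}\,w(\bar O)-\varepsilon\,OPT\quad\text{for every tour }O.$$

**Proof.** We may take $\varepsilon$ rational, and it suffices to prove the bound with error $4\varepsilon\,OPT$. Instances with $n\le\max\{4,1/\varepsilon\}$ are solved by enumeration. We may assume that some weight is positive, and scale the largest weight to $1$.

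If $n$ is odd, we add a node whose edges have weight $0$. Inserting it into a lightest edge of a tour $O$ lowers $w(O)$ by at most $\varepsilon\,OPT$ and does not raise $w(\bar O)$. Removing it from a tour does not lower the weight. So it remains to achieve error $3\varepsilon\,OPT$ for even $n$.

Let $F(y)=\frac34w(y)-\frac1{78.2}\bar w(y)$. Given $x\in P$, we compute $M$ by Lemma 7, then $C$ and $L$ by Lemma 5, and then two sets of paths by Lemma 4. We extend the heavier set to a tour $T_x$. The affine function $K(y)=\frac12\big(w(M)+L(y)\big)-F(y)$ satisfies
$$K(x)\ge0,\qquad w(T_x)\ge F(O)+K(O)-\varepsilon\,OPT\quad\text{for every tour }O.\tag{4}$$
Round the coefficients and the constant term of $K$ up to multiples of $\varepsilon/n^2$. The resulting function $K'$ satisfies $K\le K'\le K+\varepsilon$ on $[0,1]^E$. Its encoding length is bounded by a polynomial in $n$, independently of $x$.

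We run the ellipsoid method for deciding whether a polyhedron given by a separation oracle is empty [6, Chapter 6]. If a query point $x$ is not in $P$, we return a violated constraint of $P$, found by inspection or by a minimum cut computation. If $x\in P$, we record $T_x$ and return the inequality $K'(y)\le-\varepsilon$, which $x$ violates.

All returned inequalities have polynomially bounded encoding length, and all answers are valid for the polyhedron that these inequalities define. No point is ever accepted. Hence the method stops in polynomial time, and this polyhedron is empty. We output the heaviest recorded tour $T$.

Every tour $O$ lies in $P$, so it violates one of the inequalities $K'(y)\le-\varepsilon$. For the corresponding query $x$ we have $K(O)>-2\varepsilon$. By (4) and $OPT\ge1$, we conclude that $w(T)\ge w(T_x)\ge F(O)-3\varepsilon\,OPT$. ◀

Since $w(\bar O)\le OPT$, Theorem 8 alone gives the guarantee $0.737$. When $\bar O$ is heavy, we do better by ignoring directions.

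▶ **Corollary 9.** *There is a deterministic polynomial-time $\frac{17}{23}$-approximation algorithm for MAX ATSP.*

**Proof.** Let $O$ be an optimal tour. Give each undirected edge $\{u,v\}$ the weight $\frac12(w(u,v)+w(v,u))$. The algorithm of [4] is a deterministic polynomial-time $\frac45$-approximation for the maximum symmetric traveling salesman problem with nonnegative weights. The better of the two orientations of its output therefore has weight at least $\frac25(OPT+w(\bar O))$ in $G$.

We return the heavier of this tour and the tour of Theorem 8 with $\varepsilon=10^{-5}$. Its weight $W$ satisfies
$$2.5\,W\ge OPT+w(\bar O),\qquad 78.2\,W\ge(58.65-78.2\,\varepsilon)\,OPT-w(\bar O).$$
Adding the two inequalities gives $80.7\,W\ge59.649\,OPT$, and $59.649/80.7>17/23$. ◀

## References

1. Markus Bläser. An 8/13-approximation algorithm for the asymmetric maximum TSP. *J. Algorithms*, 50(1):23–48, 2004.
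2. Markus Bläser. A 3/4-approximation algorithm for maximum ATSP with weights zero and one. In *APPROX-RANDOM*, pages 61–71, 2004.
3. Robert D. Carr, Lisa K. Fleischer, Vitus J. Leung, and Cynthia A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *SODA*, pages 106–115, 2000.
4. Szymon Dudycz, Jan Marcinkowski, Katarzyna Paluch, and Bartosz Rybicki. A 4/5-approximation algorithm for the maximum traveling salesman problem. In *IPCO*, 2017. arXiv:1512.09236.
5. Jack Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.
6. Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
7. Haim Kaplan, Moshe Lewenstein, Nira Shafrir, and Maxim Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *J. ACM*, 52(4):602–626, 2005.
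8. Sanjeev Khanna, Rajeev Motwani, Madhu Sudan, and Umesh Vazirani. On syntactic versus computational views of approximability. *SIAM J. Comput.*, 28(1):164–191, 1998.
9. S. Rao Kosaraju, James K. Park, and Clifford Stein. Long tours and short superstrings. In *FOCS*, pages 166–177, 1994.
10. Moshe Lewenstein and Maxim Sviridenko. A 5/8 approximation algorithm for the maximum asymmetric TSP. *SIAM J. Discrete Math.*, 17(2):237–248, 2003.
11. Katarzyna Paluch. Better approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:1401.3670, 2014.
12. Katarzyna Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431, 2014.
13. Katarzyna Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800, 2020.
14. Katarzyna Paluch, Khaled Elbassioni, and Anke van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. In *STACS*, pages 501–506, 2012.
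15. Christos H. Papadimitriou and Mihalis Yannakakis. The traveling salesman problem with distances one and two. *Math. Oper. Res.*, 18:1–11, 1993.
16. A. I. Serdyukov. An algorithm with an estimate for the traveling salesman problem of the maximum (in Russian). *Upravlyaemye Sistemy*, 25:80–86, 1984.
17. Jorma Tarhio and Esko Ukkonen. A greedy approximation algorithm for constructing shortest common superstrings. *Theor. Comput. Sci.*, 57:131–145, 1988.
18. Settling the approximability of $k$-set packing, $k$-dimensional matching, and $k$-matroid intersection. Preprint, arXiv:2612.07662, 2026.
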